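# Second-Order Stationary Policies from Fewer than $\epsilon^{-3}$ Trajectories: The Optimal Exponent for Finite Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many trajectories are needed to find an $\epsilon$-second-order stationary policy in a discounted Markov decision process. The best known bound for general smooth policies is $\tilde O(\epsilon^{-3})$, attained for example by the VR-CR-PN algorithm of Sun, Zhang and Yang. We show that the exponent $3$ can be lowered for every discount factor $\gamma$ and every finite number of actions $A$. Let
$$\kappa=\min\Big\{\frac12,\frac{\log(1/\gamma)}{\log A}\Big\},\qquad \alpha=\frac{3-2\kappa}{(1-\kappa)(1+2\kappa)}\in[2,3).$$
Under the same regularity assumptions, our algorithm needs $\tilde O(\min\{(d^\kappa/\epsilon)^\alpha,\epsilon^{-3}\})$ trajectories for a policy with $d$ parameters. With polynomially many policy evaluations, it needs $\tilde O(\min\{d^{2\kappa}\epsilon^{-(3-2\kappa)},\epsilon^{-3}\})$. Matching lower bounds in polylogarithmic dimension show that both exponents of $1/\epsilon$ are optimal. They equal $2$ exactly when $A\gamma^2\le1$, and otherwise they differ.

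## I. Introduction

Policy optimization minimizes a nonconvex expected cost from sampled trajectories. A small gradient does not exclude a saddle point, so the usual target is an $\epsilon$-second-order stationary point ($\epsilon$-SOSP), where the Hessian also has no eigenvalue below $-O(\sqrt\epsilon)$.

The cubic-regularized policy Newton method reaches such a point with $\tilde O(\epsilon^{-3.5})$ trajectories [2]. Hessian-aided variance reduction lowers this to $\tilde O(\epsilon^{-3})$, as shown by Khorasani et al. [3] and by Sun, Zhang and Yang [1, Theorem 2 and Corollary 2]. This rate is often regarded as optimal because it matches lower bounds for stochastic oracles [5]–[7].

Is it optimal for a learner that sees states and chooses actions? For finite action sets, we show that it is not. We split the return into a *head*, consisting of the first $h$ steps, and a *tail*. One batch of trajectories with uniformly random actions estimates the head for all policies at once, at a price that grows with $h$. The tail must be re-estimated as the policy moves, but its noise is reduced by the factor $\gamma^h$. We call the resulting head–tail method HT-CR-PN.

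Our contributions are the following.

- **A smaller exponent.** HT-CR-PN gives the stationarity guarantee of [1] with exponent $3-2\kappa$. A warm start by grid search lowers the exponent to $\alpha$. The bounds are never worse than $\tilde O(\epsilon^{-3})$, and with the warm start they are polynomially better whenever $d\le\epsilon^{-3+\Omega(1)}$. They do not depend on the number of states, and they need neither gradient domination nor an assumption on importance weights.
- **Optimality.** No learner has an exponent below $\alpha$, even with unlimited computation.
- **A statistical–computational gap.** No learner that makes polynomially many black-box queries to the policy has an exponent below $3-2\kappa$.

## II. Related Work

*Variance Reduction.* Estimating policy gradient differences by Hessian-vector products is due to Shen et al. [4]. We apply the version in [1] to the tail. Our head estimator is per-decision importance sampling [12]. Kearns, Mansour and Ng [10] reused random trajectories across a whole policy class, at a cost exponential in the horizon; see also [11]. The new step is to stop this reuse at an intermediate depth and combine it with on-policy variance reduction.

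*Second-Order Policy Optimization.* Our iteration is the cubic Newton method of Nesterov and Polyak [13], and its descent analysis follows [1]–[3]. Running a coarse global search before local descent goes back to Aldous [14] and Vavasis [15]. The norm penalty in our warm start is borrowed from Ekeland's variational principle.

*Sample Complexity Analysis.* Lower bounds of order $\epsilon^{-3}$ are known for stochastic higher-order oracles [5], for reusable opaque samples [6], and for policy optimization with hidden states and actions [7]. None of them covers observed trajectories with a fixed action set. Rates of order $\epsilon^{-2}$ are known under additional structure, such as weak gradient domination [8] or, for first-order stationarity, bounded divergence between all policies in the class [9]. Our hard instance builds on hidden paths [14], paths with predecessor pointers [16], and smooth chains [17].

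**Table I.** Trajectories needed for an $\epsilon$-SOSP when $d$ is polylogarithmic in $1/\epsilon$. The last three columns give the exponent for $A=2$.

| Method | Trajectories | $\gamma=0.7$ | $\gamma=0.9$ | $\gamma=0.99$ |
|---|---|---|---|---|
| CR-PN [2] | $\tilde O(\epsilon^{-3.5})$ | 3.5 | 3.5 | 3.5 |
| VR-SCP [3], VR-CR-PN [1] | $\tilde O(\epsilon^{-3})$ | 3 | 3 | 3 |
| **HT-CR-PN**, polynomially many queries | $\tilde\Theta(\epsilon^{-(3-2\kappa)})$ | 2 | 2.70 | 2.97 |
| **HT-CR-PN**, warm start | $\tilde\Theta(\epsilon^{-\alpha})$ | 2 | 2.44 | 2.93 |

*Notation.* Norms are Euclidean for vectors and operator norms for matrices and tensors. The symbol $\odot$ is the entrywise product. The notation $\tilde O$ hides polynomial factors in $\log(d/(\epsilon P))$, where $P$ is the failure probability. It also hides polynomial factors in $A$, $1/(1-\gamma)$ and the constants $R_{\max},G,L_3^{\pm1}$ of Section V.

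## III. Policy Gradient Framework

Consider an MDP $(\mathcal S,\mathcal A,p,r,\gamma,\rho)$ with an arbitrary state space, $2\le A=|\mathcal A|<\infty$ and $0<\gamma<1$. We treat $r_k=r(s_k,a_k)$ as a cost. Terminal states are absorbing and cost nothing. For policies $\pi_\theta$ with $\theta\in\mathbb R^d$, define
$$J(\theta)=\mathbb E_\theta\sum_{k\ge0}\gamma^kr_k,\qquad J_h(\theta)=\mathbb E_\theta\sum_{k<h}\gamma^kr_k .$$
One sample is one trajectory that starts from $\rho$ and whose actions are chosen by the learner.

Along a trajectory, write
$$X_k=\sum_{i=0}^k\log\pi_\theta(a_i|s_i),\qquad Y_k^{(l)}=e^{-X_k}\nabla^le^{X_k}.$$
Thus $Y_k^{(1)}=\nabla X_k$ and $Y_k^{(2)}=\nabla^2X_k+\nabla X_k\nabla X_k^\top$, which are the expressions used in [1]. For $q\in(0,1]$, let $h(q)$ be the least integer $h\ge0$ with $\gamma^h\le q$.

## IV. Formulation of Our Algorithm

The algorithm has two scale parameters $q,\Delta\in[\epsilon,1]$. The first fixes the head length $h=h(q)$, and the second fixes the accuracy of the warm start. All other parameters are set in Theorem 1.

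### A. A Reusable Head Estimator

Draw $n$ trajectories with uniformly random actions, and define
$$\hat J_h(\theta)=\frac1n\sum_{\text{trajectories}}\ \sum_{k<h}\gamma^kr_kW_k(\theta),\qquad W_k=A^{k+1}e^{X_k}.\tag{1}$$
This function and its derivatives can be evaluated at any $\theta$ without further sampling. For every policy class, $0\le W_k\le A^{k+1}$ and $\mathbb EW_k=1$.

### B. Variance Reduction on the Tail

For a trajectory of length $H\ge h$ drawn from $\pi_\theta$, put
$$Z^{(l)}(\theta)=\sum_{k=h}^{H-1}\gamma^kr_kY_k^{(l)},\qquad l=1,2.$$
Let $\xi_t=\theta_{t+1}-\theta_t$. When $S$ divides $t$, let $v_t$ be the average of $b_g$ fresh copies of $Z^{(1)}(\theta_t)$. Otherwise set
$$v_t=v_{t-1}+\frac1{b_t}\sum_{i=1}^{b_t}Z^{(2)}(\theta_{t-1}+u_i\xi_{t-1})\,\xi_{t-1},\qquad b_t=\lceil B_g\|\xi_{t-1}\|^2\rceil.\tag{2}$$
Each summand uses a fresh uniform $u_i\in[0,1]$ and a fresh trajectory. Let $U_t$ be the average of $b_H$ fresh copies of $Z^{(2)}(\theta_t)$.

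### C. Algorithm

**Algorithm 1 (HT-CR-PN).**

1. If $\Delta=1$, take any $\theta_0$. Otherwise form $\hat J_{h(\Delta)}$ from $n_{\rm w}$ trajectories, and let $\theta_0$ minimize $\hat J_{h(\Delta)}(\theta)+\epsilon_1\|\theta\|$ over a finite set $\mathcal N$.
2. If $q=1$, set $\hat J_h=0$. Otherwise form $\hat J_h$ from $n_{\rm h}$ new trajectories.
3. For $t=0,1,\dots$:
   - Set $g_t=\nabla\hat J_h(\theta_t)+v_t$ and $\mathbf H_t=\nabla^2\hat J_h(\theta_t)+U_t$.
   - Let $\xi_t$ minimize $g_t^\top\xi+\frac12\xi^\top\mathbf H_t\xi+\frac M6\|\xi\|^3$, and set $\theta_{t+1}=\theta_t+\xi_t$.
   - If $\|\xi_t\|\le\bar\xi$, return $\theta_{t+1}$.
   - If $L_3\sum_{i\le t}\|\xi_i\|^3>D$, stop and report failure.

With $q=\Delta=1$, this is VR-CR-PN up to parameter values and the last stopping rule.

## V. Convergence Results

We use the regularity assumptions of [1].

**Assumption 1.** $|r(s,a)|\le R_{\max}$ for all $s,a$.

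**Assumption 2.** $\|\nabla^l\log\pi_\theta(a|s)\|\le G_l$ for $l=1,2,3$ and all $\theta,s,a$.

Put $G=\max\{1,G_1,G_2^{1/2},G_3^{1/3}\}$ and
$$C_l=R_{\max}\sum_{k\ge0}\gamma^k(2G(k+1))^l\le \frac{l!\,(2G)^lR_{\max}}{(1-\gamma)^{l+1}}.$$

**Lemma 1.** For $0\le l\le3$, we have $\|Y_k^{(l)}\|\le(2G(k+1))^l$ and $\nabla^l\mathbb E_\theta r_k=\mathbb E_\theta[r_kY_k^{(l)}]$. Moreover, $\|\nabla^lJ\|\le C_l$, and both $\|\nabla^l(J-J_h)\|$ and $\|Z^{(l)}\|$ are at most $\gamma^h(h+1)^lC_l$.

Let $L_3>0$ be any Lipschitz constant of $\nabla^2J$, for instance $C_3$.

**Definition 1.** A point $\theta$ is an $\epsilon$-SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2J(\theta))\ge-\sqrt{L_3\epsilon}$.

**Lemma 2.** Fix a ball of radius $\mathcal R$, numbers $q,P\in(0,1)$ and $\eta>0$, and $l\in\{0,1,2\}$. Let $h=h(q)$, $D_l=R_{\max}h(2Gh)^l$ and $u=D_lq/\eta$. Suppose (1) uses at least
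$$n_l(q,\eta)=\Big\lceil128Aq^{-1/\kappa}(u+u^2)\Big(d\log\Big(1+\frac{8\mathcal RAD_{l+1}q^{1-1/\kappa}}\eta\Big)+\log\frac{8d}P\Big)\Big\rceil$$
trajectories. Then, with probability at least $1-P/4$, we have $\|\nabla^l\hat J_h-\nabla^lJ_h\|\le\eta$ throughout the ball.

Both lemmas are proved in Appendix B.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\epsilon,P\in(0,1)$ and $q,\Delta\in[\epsilon,1]$, and choose the following parameters.

- *Cubic step:* $M=16L_3$, $\bar\xi=\frac1{10}\sqrt{\epsilon/L_3}$, $\epsilon_1=L_3\bar\xi^2$ and $\epsilon_2=L_3\bar\xi$.
- *Budgets:* $D=16C_0\Delta$, $\mathcal R=16C_0/\epsilon_1$, $T=\lfloor D/(L_3\bar\xi^3)\rfloor+1$ and $S=\lceil\epsilon^{-1/2}\rceil$.
- *Grid:* $\mathcal N$ is a $\frac{D}{2(C_1+\epsilon_1)}$-net of the ball of radius $\mathcal R$ about $0$.
- *Head batches:* $n_{\rm w}=n_0(\Delta,D/8)$ and $n_{\rm h}=\max_{l=1,2}n_l(q,\epsilon_l/3)$.
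- *Tail batches:* with $\sigma_l=q(h+1)^lC_l$ and $\Lambda=\log(16dT/P)$,
$$b_g=\lceil(30\Lambda\sigma_1/\epsilon_1)^2\rceil,\quad B_g=S(30\Lambda\sigma_2/\epsilon_1)^2,\quad b_H=\lceil(30\Lambda\sigma_2/\epsilon_2)^2\rceil.$$
- *Horizon:* the least $H\ge h$ with $\gamma^H(H+1)^lC_l\le\epsilon_l/3$ for $l=1,2$.

Then Algorithm 1 stops within $T$ iterations and returns an $\epsilon$-SOSP with probability at least $1-P$. Its trajectories have length $\tilde O(1)$, and their number is always
$$\tilde O\Big(\mathbf 1_{\Delta<1}\,d\Delta^{-1/\kappa}+\mathbf 1_{q<1}\,dq^{2-1/\kappa}\epsilon^{-2}+\Delta q^2\epsilon^{-3}+\epsilon^{-3/2}\Big).\tag{3}$$

**Corollary 1 (Total sample complexity).**

(a) For suitable $q$ and $\Delta$, the number of trajectories is $\tilde O(N)$, where
$$N=\min\big\{(d^\kappa/\epsilon)^\alpha,\ (d^\kappa\epsilon^{-3})^{1/(1+\kappa)},\ \epsilon^{-3}\big\}.$$

(b) For $\Delta=1$ and suitable $q$, it is $\tilde O(\min\{d^{2\kappa}\epsilon^{-(3-2\kappa)},\epsilon^{-3}\})$. The algorithm then solves $O(\epsilon^{-3/2})$ cubic subproblems and makes $\mathrm{poly}(d,1/\epsilon)$ evaluations of the policy and its derivatives.

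The proofs are in Appendices C and D. The grid search used in (a) takes time exponential in $d$. The next theorem shows that superpolynomial effort is unavoidable for black-box policies. A *policy query* at $(\theta,s)$ returns $\pi_\theta(\cdot|s)$ and all its derivatives at $\theta$.

**Theorem 2 (Lower bounds).** Fix $A\ge2$, $\gamma\in(0,1)$ and $c>0$, and let $\epsilon$ be sufficiently small. Consider finite MDPs with $A$ actions and discount $\gamma$, and policy classes with $d=O(\log^3(1/\epsilon))$, that satisfy Assumptions 1 and 2 with all constants equal to $1$.

Suppose a randomized adaptive learner uses at most $n$ trajectories. Suppose that on every such instance, with probability at least $2/3$, its output satisfies $\|\nabla J\|\le\epsilon$ and $\lambda_{\min}(\nabla^2J)\ge-c\sqrt\epsilon$.

(a) Then $n=\tilde\Omega(\epsilon^{-\alpha})$, even if the learner knows the policy class completely.

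(b) If the learner accesses the policy class only through at most $2^{\log^2(1/\epsilon)}$ policy queries, then $n=\tilde\Omega(\epsilon^{-(3-2\kappa)})$.

The proof, in Appendix E, places all SOSPs at the end of a hidden chain. Each address in the chain is the product of two sign vectors. One is stored deep in the MDP and is hard to locate without the previous address. The other is stored at a shallow depth, where observations are noisy. The learner must therefore pay for a noisy estimate at every link.

## VI. Conclusions

For finite action sets, the optimal exponent for finding second-order stationary policies is $\alpha$ with unlimited computation and $3-2\kappa$ with polynomially many policy queries. Both are below $3$, although they approach $3$ as $\gamma\to1$ or $A\to\infty$.

Unlike VR-CR-PN, our method uses uniform exploration and likelihood ratios on the head. The lower bounds match in $\epsilon$ for polylogarithmic dimension. We do not claim optimal dependence on $d$ or on $1/(1-\gamma)$, and we report no experiments.

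## Appendix A. Useful Lemmas

**Lemma 3 (Matrix Freedman inequality [18]).** Let $Z_i\in\mathbb R^{d_1\times d_2}$ be martingale differences with $\|Z_i\|\le B$ and $\sum_i\mathbb E[\|Z_i\|^2\mid\mathcal F_{i-1}]\le V$ almost surely. With probability at least $1-(d_1+d_2)e^{-\Lambda}$, every partial sum has norm at most $\sqrt{2V\Lambda}+B\Lambda$.

**Lemma 4 (Cubic subproblem [13]).** For symmetric $\mathbf H$, a global minimizer $\xi$ of $m(\xi)=g^\top\xi+\frac12\xi^\top\mathbf H\xi+\frac M6\|\xi\|^3$ satisfies
$$g+\mathbf H\xi+\tfrac M2\|\xi\|\xi=0,\qquad \mathbf H\succeq-\tfrac M2\|\xi\|I,\qquad m(\xi)\le-\tfrac M{12}\|\xi\|^3.$$

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\|\nabla^jX_k\|\le(G(k+1))^j$. For $l=1,2,3$, the chain rule writes $Y_k^{(l)}$ as a sum of $1$, $2$ or $5$ tensor products of such derivatives, each of total order $l$. This gives the first bound.

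Next, $\mathbb E_\theta r_k=\mathbb E_{\rm unif}[r_kW_k]$, and $\nabla^lW_k=W_kY_k^{(l)}$ is bounded. We may therefore differentiate under the expectation, which gives the identity. The remaining bounds follow by summing over $k$ and using $h+k+1\le(h+1)(k+1)$. The series converge uniformly. ∎

*Proof of Lemma 2.* The definition of $\kappa$ gives $A\le\gamma^{-1/\kappa}$ and $1/\kappa\ge2$. For $k<h$ we have $\gamma^k>q$, so
$$\gamma^kW_k\le Aq^{1-1/\kappa},\qquad \mathbb E(\gamma^kW_k)^2\le\gamma^{2k}A^{k+1}\le Aq^{2-1/\kappa}.$$
The contribution $f=\sum_{k<h}\gamma^kr_kW_k$ of one trajectory thus satisfies, for $l\le3$,
$$\|\nabla^lf\|\le AD_lq^{1-1/\kappa},\qquad\mathbb E\|\nabla^lf\|^2\le AD_l^2q^{2-1/\kappa},\qquad \mathbb E\nabla^lf=\nabla^lJ_h.$$

Take a net of the ball with radius $r_0=\eta/(4AD_{l+1}q^{1-1/\kappa})$ and at most $(1+2\mathcal R/r_0)^d$ points. At each point apply Lemma 3 with
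$$B=\frac{2AD_lq^{1-1/\kappa}}n,\qquad V=\frac{4AD_l^2q^{2-1/\kappa}}n,\qquad \Lambda=d\log\Big(1+\frac{2\mathcal R}{r_0}\Big)+\log\frac{8d}P.$$
With probability at least $1-P/4$, the error at every net point is at most $\eta/4+\eta/64$. The error is $2AD_{l+1}q^{1-1/\kappa}$-Lipschitz in $\theta$, so passing to the whole ball adds at most $\eta/2$. ∎

## Appendix C. Proof of Theorem 1

### A. Deterministic Bounds

If iteration $t$ is executed, all earlier steps are longer than $\bar\xi$ and $L_3\sum_{i<t}\|\xi_i\|^3\le D$. Hence
$$t<T,\qquad\sum_{i<t}\|\xi_i\|\le D/\epsilon_1\le\mathcal R,\qquad\sum_{i<t}\|\xi_i\|^2\le D/\epsilon_2.\tag{4}$$
The number of on-policy trajectories is therefore at most
$$(1+T/S)b_g+T(b_H+1)+B_gD/\epsilon_2.$$
Since $q,\Delta\ge\epsilon$, we have
$$T=\tilde O(\Delta\epsilon^{-3/2}),\quad b_g=\tilde O(q^2\epsilon^{-2}),\quad b_H=\tilde O(1+q^2/\epsilon),\quad B_g=\tilde O(q^2\epsilon^{-5/2}).$$
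These give the last two terms of (3).

In Lemma 2 we have $u=\tilde O(1)$ for $n_{\rm w}$ and $u=\tilde O(q/\epsilon)$ for $n_{\rm h}$. Also $1/\kappa=\tilde O(1)$. This gives the first two terms.

### B. Warm Start Analysis

We claim that, with probability at least $1-P/4$,
$$J(\theta)\ge J(\theta_0)-D-\epsilon_1\|\theta-\theta_0\|\quad\text{for all }\theta\in\mathbb R^d.\tag{5}$$
For $\Delta=1$ this follows from $|J|\le C_0$.

For $\Delta<1$, Lemmas 1 and 2 give $|\hat J_{h(\Delta)}-J|\le D/8+D/16<D/4$ on the ball of radius $\mathcal R$ about $0$. The function $f=J+\epsilon_1\|\cdot\|$ is $(C_1+\epsilon_1)$-Lipschitz and exceeds $f(0)$ outside this ball. The net and the estimation error each cost at most $D/2$, so $f(\theta_0)\le\inf f+D$. The triangle inequality gives (5).

### C. Variance Reduction Analysis

Within one cycle of $S$ iterations, $v_t-\nabla(J_H-J_h)(\theta_t)$ is a partial sum of martingale differences, one for each trajectory. Indeed, by Lemma 1 and integration along the segment, the correction in (2) is conditionally unbiased for the change in the tail gradient.

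The differences have norm at most $2\sigma_1/b_g$ in the first batch and $2\sigma_2\|\xi_{t-1}\|/b_t$ afterwards. The squares of these predictable bounds sum to at most
$$V=\frac{4\sigma_1^2}{b_g}+\frac{4S\sigma_2^2}{B_g}\le8\Big(\frac{\epsilon_1}{30\Lambda}\Big)^2 .$$
Lemma 3 with $B=\sqrt V$ bounds the error by $3\Lambda\sqrt V\le\epsilon_1/3$. In the same way, $U_t$ has error at most $6\Lambda\sigma_2/\sqrt{b_H}\le\epsilon_2/3$. There are at most $2T$ applications of Lemma 3, with total failure probability at most $P/4$.

Conditionally on $\theta_0$, apply Lemma 2 with $l=1,2$ to the ball of radius $\mathcal R$ about $\theta_0$. By (4), this ball contains every point at which the head is evaluated. Adding the head, tail and truncation errors, we find that with probability at least $1-P$, both (5) and
$$\|g_t-\nabla J(\theta_t)\|\le\epsilon_1,\qquad\|\mathbf H_t-\nabla^2J(\theta_t)\|\le\epsilon_2\tag{6}$$
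hold for every executed iteration.

### D. Cubic Newton Method Analysis

Assume (5) and (6). If $\|\xi_t\|>\bar\xi$, Taylor's theorem and Lemma 4 give
$$J(\theta_{t+1})-J(\theta_t)\le-\Big(\frac M{12}+\frac{M-L_3}6\Big)\|\xi_t\|^3+\epsilon_1\|\xi_t\|+\frac{\epsilon_2}2\|\xi_t\|^2\le-2L_3\|\xi_t\|^3.$$
Such steps also satisfy $\epsilon_1\|\xi_t\|\le L_3\|\xi_t\|^3$. Summing and using (5) yields $L_3\sum_{i\le t}\|\xi_i\|^3\le D$. So the algorithm never reports failure, and it ends with a step $\|\xi_t\|\le\bar\xi$.

For that step, Lemma 4 and (6) give
$$\|\nabla J(\theta_{t+1})\|\le\tfrac{M+L_3}2\bar\xi^2+\epsilon_1+\epsilon_2\bar\xi=10.5L_3\bar\xi^2\le\epsilon,$$
$$\lambda_{\min}(\nabla^2J(\theta_{t+1}))\ge-\tfrac M2\bar\xi-\epsilon_2-L_3\bar\xi=-\sqrt{L_3\epsilon}.\qquad∎$$

## Appendix D. Proof of Corollary 1

Given $\Delta$, take $q=\min\{1,d\epsilon/\Delta\}^\kappa\in[\epsilon,1]$. If $q<1$, the second and third terms of (3) are equal. Hence (3) becomes
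$$\tilde O\Big(\mathbf 1_{\Delta<1}\,d\Delta^{-1/\kappa}+\min\{\Delta^{1-2\kappa}d^{2\kappa}\epsilon^{-(3-2\kappa)},\ \Delta\epsilon^{-3}\}\Big).\tag{7}$$
The minimum is at least $\epsilon^{-2}$, so it absorbs the term $\epsilon^{-3/2}$. Setting $\Delta=1$ proves (b).

For (a), note that
$$0\le1-\alpha\kappa=\frac{1-2\kappa}{(1-\kappa)(1+2\kappa)}\le\frac\alpha3.$$
If $d\ge\epsilon^{-3}$, it follows that $N=\epsilon^{-3}$, and (b) applies.

Otherwise $N$ is one of the first two entries in its definition, and $d<N\le d\epsilon^{-\alpha}$. Take $\Delta=(d/N)^\kappa\in[\epsilon,1)$. The first term of (7) equals $N$. If $N=(d^\kappa/\epsilon)^\alpha$, the first entry of the minimum equals $N$, because $\alpha(1+\kappa-2\kappa^2)=3-2\kappa$. If $N^{1+\kappa}=d^\kappa\epsilon^{-3}$, the second entry equals $N$. ∎

## Appendix E. Proof of Theorem 2

Symbols introduced in this appendix are local to it.

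### A. The Case $\kappa=1/2$

Both exponents equal $2$. Take $d=1$ and two equally likely initial states. The first action has probability $\frac12+\frac18\sin\theta$ in state 1 and $\frac12+\frac18\cos\theta$ in state 2. The other actions share the remainder equally. The first three log-derivatives are bounded by $1$.

The next state carries a random cost $\pm1$ and ends the episode. In instance $i\in\{1,2\}$, this cost has mean $32\epsilon/\gamma$ after the first action in state $i$, and mean zero otherwise. Then $J'$ equals $2\epsilon\cos\theta$ or $-2\epsilon\sin\theta$, so no output is valid for both instances. Each trajectory contributes $O(\epsilon^2)$ to the relative entropy between them. Pinsker's inequality gives $n=\Omega(\epsilon^{-2})$.

From now on $\kappa<1/2$, so $\gamma=A^{-\kappa}$. Put
$$m=\lceil\log^3(1/\epsilon)\rceil,\qquad d=10m+1,\qquad\zeta=\epsilon^4.$$
The chain length $L$, with $2\le L\le1/\epsilon$, is chosen in part D. The letter $C$ denotes constants independent of $\epsilon$.

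### B. A Hidden Chain

Let $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ otherwise. Define the smooth functions
$$b(t)=\frac{\varphi(1-|t|)}{\varphi(1-|t|)+\varphi(|t|)},\qquad\chi(s)=\frac{\varphi(1-s)}{\varphi(1)}\quad(s\ge0).$$
The function $b$ vanishes outside $(-1,1)$, and its integer translates sum to one. Also $\chi=0$ on $[1,\infty)$, $-\chi'\ge\chi$, and $1-\chi(s)\le2s$.

On $(0,1]$ we have $|\varphi^{(l)}(s)|\le Cs^{-2l}\varphi(s)$. This is at most $C\log^{2l}(1/\zeta)\varphi(s)$ when $s\ge1/(2\log(1/\zeta))$, and at most $C\zeta$ otherwise. For small $\epsilon$ it follows that
$$|b^{(l)}|\le m^l(b+\zeta),\qquad|\chi^{(l)}|\le m^l(\chi+\zeta),\qquad l=1,2,3.\tag{8}$$
Write $b_j(t)=b(t-j)$ and $\tilde b_j=b_{j-1}+b_j+b_{j+1}$. Thus $\tilde b_j=1$ on $[j-1,j+1]$.

The *secrets* $w_0,\dots,w_L,u_1,\dots,u_L$ are independent and uniform in $\{\pm1\}^m$. Set
$$u_0=v_{-1}=v_0=\mathbf 1,\qquad v_{j+1}=u_j\odot w_j.$$

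A point $z\in[0,L]\times[-3,3]^{10m}$ consists of a clock $t$ and registers $x^0,\dots,x^4,y^0,\dots,y^4\in[-3,3]^m$. Superscripts are read modulo $5$. Let $p^j=(x^{j-1},y^j)$ and $q_j=(v_{j-1},u_j)$, and put
$$M_0=1,\qquad M_j=\chi(\|x^j-v_j\|^2)\ \ (j\ge1),\qquad\Gamma_j=1-\frac{\|p^j-q_j\|^2}{64m}\in[\tfrac12,1].$$
Fix the constants
$$\nu=\frac1{50m},\qquad \delta=\frac1{4m},\qquad \mu=\frac{\nu\delta}{416m},\qquad \eta=2\mu\delta.$$
With $g(t)=8(t+1)$, define
$$F(z)=t-g\sum_{j=0}^Lb_jM_j\Gamma_j+\mu\sum_{j=0}^L\tilde b_j\|x^{j+1}-w_j\odot y^j\|^2.\tag{9}$$

**Lemma 5.** Suppose every coordinate $z_i$ satisfies the following two conditions.

- $\partial_iF\le\eta$, unless $z_i$ is at distance less than $1/2$ from its lower endpoint.
- $\partial_iF\ge-\eta$, unless $z_i$ is at distance less than $1/2$ from its upper endpoint.

Then $\operatorname{sign}(x^L)=v_L$.

*Proof.* Let $t\in[k,k+1]$ with $0\le k<L$. Only $j=k,k+1$ contribute to the first sum in (9), and only $j=k-1,\dots,k+2$ contribute to the second. Put $E_j=gb_jM_j$, and call $j\in\{k,k+1\}$ *active* if $E_j\ge\nu$.

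*Step 1: registers of an active index.* The hypothesis implies $\operatorname{sign}(z_i-\sigma)\,\partial_iF\le\eta$ for every register coordinate and every $\sigma=\pm1$.

Consider a coordinate of $p^j$, or of $x^j$ if $j\ge1$, and let $\sigma$ be the corresponding entry of $q_j$ or $v_j$. The middle term of (9) has partial derivative $a(z_i-\sigma)$ with $a\ge E_j/(32m)$. Here we use $-\chi'\ge\chi$, and the fact that both summands pull $x^k$ toward the same vector $v_k$.

Each register occurs in at most one contributing summand of the last term. That term therefore has partial derivative at most $12\mu$ in absolute value. For active $j$ we obtain
$$|z_i-\sigma|\le\frac{32m\cdot13\mu}{E_j}=\frac{\delta\nu}{E_j}=:\delta_j\le\delta.$$
Hence $M_j\ge1/2$ and $1-M_j\Gamma_j\le3m\delta_j^2$. Consequently
$$gb_j(1-M_j\Gamma_j)\le6mE_j\delta_j^2\le\nu.\tag{10}$$

*Step 2: if either index is active, then $M_k,M_{k+1}\ge1/2$.* If $k+1$ is active, Step 1 gives $\|x^k-v_k\|_\infty\le\delta$, which suffices.

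If $k$ is active, then $\|y^k-u_k\|_\infty\le\delta$. Since $\tilde b_k=1$, for some $a\ge0$ we have
$$\partial F/\partial x_i^{k+1}=(a+2\mu)(x_i^{k+1}-v_{k+1,i})-2\mu w_{k,i}(y_i^k-u_{k,i}).$$
Thus $\|x^{k+1}-v_{k+1}\|_\infty\le\delta+\eta/(2\mu)=2\delta$, and $M_{k+1}\ge1-8m\delta^2\ge1/2$.

*Step 3: the clock.* By (8), the $t$-derivative of the last term of (9) is at most $4\cdot6m\cdot36m\cdot\mu\le\nu$ in absolute value. Therefore
$$\Big|\partial_tF-\Big(1-8\sum_jb_jM_j\Gamma_j-g\sum_jb_j'M_j\Gamma_j\Big)\Big|\le\nu.$$
Note also that $g\zeta\le\nu$.

If neither index is active, (8) gives $\partial_tF\ge1-2\nu-4m\nu-\nu>\eta$. This forces $t<1/2$. But then $k=0$ and $E_0\ge4$, a contradiction.

So some index is active, and Step 2 applies. An inactive index has $gb_j\le2\nu$. Together with (10), this gives $gb_j(1-M_j\Gamma_j)\le2\nu$ for both indices. Since $\sum_jb_j'=0$, (8) yields
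$$\Big|g\sum_jb_j'M_j\Gamma_j\Big|=\Big|g\sum_jb_j'(1-M_j\Gamma_j)\Big|\le6m\nu.$$
Hence $\partial_tF\le1-2+6m\nu+\nu<-\eta$. This forces $t>L-1/2$, so $k=L-1$ and $M_L\ge1/2$. In particular, $\|x^L-v_L\|<1$. ∎

### C. Removing the Constraints

For each coordinate interval $I$, let $f_I:\mathbb R\to I$ be the triangle wave that is the identity on $I$ and is invariant under reflection in both endpoints. Convolve it with a fixed even smooth density supported on $[-\frac14,\frac14]$. Doing this in every coordinate gives a map $z(\vartheta)$ from $\mathbb R^d$ to the box, with bounded derivatives. On $I$, each component is the identity at distance at least $1/4$ from the endpoints.

Define the smooth barrier $W_I(s)=\chi(4\operatorname{dist}(f_I(s),\partial I)^2)$. At an endpoint $W_I''=-8$, and $W_I'\ne0$ at distances in $(0,\frac14]$ from it. By compactness there is an absolute $c_0\in(0,1)$ such that, within distance $1/4$ of an endpoint, either $|W_I'|>c_0$ or $W_I''<-c_0$. Put
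$$U(\vartheta)=\sum_iW_{I_i}(\vartheta_i)+\lambda F(z(\vartheta)).$$
The terms of $F(z(\vartheta))$ and their first three derivatives have total size at most $Lm^C$. With this $C$, we will arrange that
$$\lambda Lm^C\le c_0/2.\tag{11}$$

**Lemma 6.** Assume (11). If $|\partial_iU(\vartheta)|\le\lambda\eta$ and $\partial_i^2U(\vartheta)\ge-c_0/2$ for all $i$, then $z(\vartheta)$ satisfies $\operatorname{sign}(x^L)=v_L$.

*Proof.* By reflection symmetry, we may assume $\vartheta$ lies in the box. The hypotheses give $|W_{I_i}'|\le c_0$ and $W_{I_i}''\ge-c_0$. So every coordinate is farther than $1/4$ from its endpoints, and $z$ is locally the identity. Now $W_I'$ is negative only within $1/2$ of the lower endpoint, and positive only within $1/2$ of the upper endpoint. Hence Lemma 5 applies. ∎

### D. Realization as an MDP

We construct an instance with
$$J(\theta)=\text{const}+c_*U(\theta/B),\qquad c_*=\frac\gamma{24d},\qquad\lambda=\frac{\epsilon B}{c_*\eta},\tag{12}$$
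where $B\le m^C$ is fixed below. Then $\lambda\le\epsilon m^C$. For small $\epsilon$, every valid output satisfies the hypotheses of Lemma 6 and so reveals $v_L$.

The initial state shows one of three equally likely *branches* and a *context*. The agent then plays a *word* of actions, whose length $h$ depends on the branch, and the state records the prefix played so far. The last action leads to a state showing an outcome $o\in\{-1,0,1\}$. The cost $o$ is charged there, with discount $\gamma^h$, and the episode ends.

We specify the policy by its distribution over words, as a function of $\vartheta=\theta/B$ and $z=z(\vartheta)$. After the word is complete, the policy is uniform.

**Branch 1** has $h=1$. The first action has probability $\frac12+\Phi/(8d)$ and outcome $1$. The other actions share the remaining probability equally and have outcome $0$. Here
$$\Phi=\sum_iW_{I_i}+\lambda\Big(t-gb_0\Gamma_0+\mu\sum_{j=0}^L\tilde b_j(\|x^{j+1}\|^2+\|y^j\|^2)\Big).$$
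This function involves no secret, and $|\Phi|\le2d$ by (11). The branch contributes a constant plus $c_*\Phi$ to $J$.

**Branch 2** has the least length $h_1$ with $A^{h_1}\ge2L+2$. Its context is a uniform $i\in\{1,\dots,m\}$. Label distinct words by $(j,\sigma)$, for $0\le j\le L$ and $\sigma=\pm1$. The word $(j,\sigma)$ has outcome $\pm1$ with mean $-\beta\sigma w_{j,i}$, and unlabeled words have outcome $0$.

The policy selects $(j,\sigma)$ with probability
$$\psi_{j,\sigma}=\tilde b_j\,(10+\sigma x_i^{j+1}y_i^j)/120,$$
and with the remaining probability it plays a uniform word. With $\beta=360mc_*\lambda\mu\gamma^{-h_1}$, the contribution to $J$ is
$$-2c_*\lambda\mu\sum_j\tilde b_j\langle x^{j+1},w_j\odot y^j\rangle.$$

**Branch 3** has the least length $h_2$ with $K:=A^{h_2}\ge\epsilon^{-\alpha}$. A *node* is a triple $(j,v,\sigma)\in\{1,\dots,L\}\times\{\pm1\}^m\times\{\pm1\}$. The context is a uniform $i\in\{1,\dots,2m\}$ together with a uniformly random table $\Xi$ mapping nodes to words. The *hidden nodes* are $(j,v_j,q_{j,i})$ for $1\le j\le L$. The outcome is $0$ if the word played is the image of a hidden node, and $1$ otherwise.

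The policy plays $\Xi(j,v,\sigma)$ with probability
$$\psi_{j,v,\sigma}=\frac{\beta'g\,b_j}{32(L+1)}\,\chi(\|x^j-v\|^2)\Big(1-\frac{(p_i^j-\sigma)^2}{32}\Big),$$
and with the remaining probability it plays a uniform word.

Averaged over $\Xi$, a hidden node has cost $0$. Any other node, or a uniform word, has cost $Z=(1-1/K)^L\ge1/2$. Take $\beta'=96(L+1)c_*\lambda\gamma^{-h_2}/Z$. Averaging over $i$, the contribution to $J$ is a constant minus
$$c_*\lambda g\sum_{j=1}^Lb_jM_j\Gamma_j.$$

The three contributions add up to (12), and the policy class does not depend on the secrets. This is the instance for part (a).

For part (b), give Branch 3 zero cost and a uniform policy, and add $-\lambda g\sum_{j=1}^Lb_jM_j\Gamma_j$ to $\Phi$ instead. Again (12) holds.

**Parameters.** Let $\ell=1-\alpha\kappa\in(0,1)$ in part (a) and $\ell=1$ in part (b). Take $L=\lfloor\epsilon^{-\ell}m^{-C'}\rfloor$ for a sufficiently large constant $C'$. Then (11) holds. In part (a), $\gamma^{-h_2}=K^\kappa\le A\epsilon^{-\alpha\kappa}$ gives $\beta'\le1$. In both parts, $\gamma^{-h_1}\le A(2L+2)^\kappa$ gives
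$$\beta\le m^C\epsilon L^\kappa\le1/2.\tag{13}$$

**Regularity.** In Branches 2 and 3, the weights $\psi$ sum to at most $1/2$, and at most eight are nonzero at any point. This uses the disjointness of the open unit balls about distinct sign vectors. Where a weight vanishes, so do its derivatives.

By (8) and the product and chain rules, $\|\nabla_\vartheta^l\psi\|\le m^C(\psi+\zeta)$ for $l\le3$. Every word has probability $\mathsf P\ge1/(2A^h)\ge\zeta$. It follows that $\|\nabla_\vartheta^l\mathsf P\|\le m^C\mathsf P$. In Branch 1 the same inequality follows from (11). This $C$ depends on neither $B$ nor $C'$.

Choose $B=3m^C$. Then $\|\nabla_\theta^l\mathsf P\|\le3^{-l}\mathsf P$, and by summation the same holds for the probability of each prefix. The first three derivatives of the logarithm of a prefix probability are thus bounded by $1/3$, $2/9$ and $6/27$. An action probability is a ratio of two prefix probabilities, so Assumption 2 holds with $G_1=G_2=G_3=1$.

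### E. The Cost of Finding $v_L$

Let $n_*=\lfloor(30m\beta)^{-2}\rfloor$. Assume $n\le Ln_*/2$, and in part (a) also $n\le K/64$. We show that any guess $\hat v$ equals $v_L$ with probability at most $1/5$, averaged over the secrets.

This proves the theorem. Indeed, $K\ge\epsilon^{-\alpha}$, and (13) gives
$$Ln_*\ge m^{-C}\epsilon^{-2-\ell(1-2\kappa)}.$$
The exponent $2+\ell(1-2\kappa)$ equals $\alpha$ in part (a) and $3-2\kappa$ in part (b).

**Coupling Branch 2.** For each $(j,i)$, draw two tapes of i.i.d. signs with means $-\beta$ and $\beta$, independently of the secrets. The sign $w_{j,i}$ selects the tape with mean $-\beta w_{j,i}$. The outcome of $(j,\sigma)$ in context $i$ is $\sigma$ times the next entry of that tape.

The relative entropy per entry is at most $4\beta^2$. By Pinsker's inequality, we can couple the two tapes so that their first $n_*$ entries agree except with probability $\beta\sqrt{2n_*}\le1/(20m)$.

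Call $j$ *closed* if this agreement holds for every $i$ and the words $(j,\pm1)$ are played at most $n_*$ times in total. By Markov's inequality, with probability at least $9/10$ the agreement holds for at least $L/2$ of the indices $0,\dots,L-1$. Fewer than $L/2$ indices are played more than $n_*$ times. Therefore
$$\Pr(\text{some }j\in\{0,\dots,L-1\}\text{ is closed})\ge9/10.\tag{14}$$

**Hits.** In part (a), let $r=\lceil\log_2(40L)\rceil$. A Branch 3 episode *hits* $j$ if its word equals $\Xi(j,v_j,\sigma)$ for some $\sigma$. Append $r$ such episodes with fresh tables, in which $\Xi(L,\hat v,1)$ is played.

In part (b), let $r=1$. A policy query *hits* $j$ if its point has $\operatorname{sign}(x^j)=v_j$. Append one query whose point has $\operatorname{sign}(x^L)=\hat v$.

For $1\le j\le L$, let $T_j$ be the time of the $r$-th hit on $j$, or $\infty$ if there is none. Put $T_0=0$ and $T_{L+1}=\infty$. Define
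$$\mathcal E_j=\{T_j<\infty,\ T_j\le T_{j+1},\ j-1\text{ is closed}\},$$
$$\mathcal E_j'=\{T_j<\infty,\ T_j\le T_{j+1},\ T_j\le T_{j-1}\}.$$
If $\hat v=v_L$, then $T_L<\infty$. If in addition none of these events occurs, downward induction shows that $T_{j-1}<T_j$ and that $j-1$ is not closed, for every $j=L,\dots,1$. By (14), it remains to show that these events have total probability at most $1/10$.

To bound $\mathcal E_j$, condition on the learner's randomness, the initial states, the tapes, and every secret except $w_{j-1}$. To bound $\mathcal E_j'$, which is empty for $j=1$, leave only $u_{j-1}$ free instead. In both cases $v_j$ is uniform and every other $v_{j'}$ is fixed. The free secret enters the instance as follows.

- For $\mathcal E_j$, it affects the hidden nodes, or in part (b) the summands of $\Phi$, with indices $j$ and $j+1$. It also selects the tapes of index $j-1$, which has no effect when $j-1$ is closed.
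- For $\mathcal E_j'$, it affects only the hidden nodes or summands with indices $j-1$, $j$ and $j+1$.

Call the indices of these nodes or summands *affected*. On the event in question, each affected index is hit fewer than $r$ times before $T_j$.

**Part (b).** If a query does not hit $j'$, then $M_{j'}$ and all its derivatives vanish at that query. On the event, the run up to query $T_j$ therefore agrees with a fixed run in which the affected summands are deleted. For $\mathcal E_j$, this fixed run uses an arbitrary fixed choice of the tapes of index $j-1$.

The fixed run does not depend on $v_j$. Cut off after $Q=2^{\log^2(1/\epsilon)}+1$ queries, it hits $j$ with probability at most $Q2^{-m}$. The total over all events is at most $2LQ2^{-m}\le1/10$.

**Part (a).** On the event, make a record of two things.

- The episodes $e_1<\dots<e_r$ of the first $r$ hits on $j$, and signs $\sigma_1,\dots,\sigma_r$ witnessing them.
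- The outcomes of the episodes before $T_j$ that hit an affected index, padded to $3r$ bits.

There are at most $(16(n+r))^r$ possible records.

A record and the conditioned data let us replay the run, up to the word played at time $T_j$, without knowing $v_j$. Hits on $j$ are listed in the record. Hits on the other affected indices can be recognized, because their vectors $v_{j'}$ are fixed. The outcomes of all these episodes are read from the record, and every other outcome is determined by the conditioned data.

Each record thus determines words $\omega_1,\dots,\omega_r$, and it can occur only if
$$\Xi_{e_s}(j,v_j,\sigma_s)=\omega_s\qquad(s=1,\dots,r).$$
Here we draw a table $\Xi_e$ for every episode, whether or not it is used. Let $f_\omega$ be the fraction of $v\in\{\pm1\}^m$ that satisfy these equations in place of $v_j$. The conditional probability of the record is at most $\max_\omega f_\omega$.

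For fixed $(e_s,\sigma_s)_s$, the vector $(f_\omega)$ is the empirical distribution of $2^m$ independent uniform draws from $K^r$ values. Hence
$$\mathbb E\max_\omega f_\omega\le K^{-r}+\Big(\sum_\omega\operatorname{Var}f_\omega\Big)^{1/2}\le K^{-r}+2^{-m/2}\le2K^{-r},$$
where the last step uses $r\log K=O(\log^2(1/\epsilon))$.

Since $n+r\le K/32$, each event has probability at most $2(16(n+r)/K)^r\le2^{1-r}$. The total over all events is at most $4L2^{-r}\le1/10$. ∎
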